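\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}

\title[First order effect of small noise]{The first order effect of small noise in asymptotically flat ergodic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We add an independent noise of amplitude $\eps$ to an asymptotically flat, possibly degenerate, controlled diffusion with $C^{1,1}$ data. The ergodic value becomes $\rho^*-\gamma\eps+o(\eps)$, where $\gamma\ge0$ is the value of a linear program. Optimal control processes of the perturbed problem lose only $o(\eps)$ in the original one, with a sharp Dini type bound. When the original dynamics is deterministic and the data depend regularly on a finite dimensional control, we prove that for almost every running cost $\gamma=0$ and the error is $O(\eps/\log^\beta(1/\eps))$ for some $\beta>0$. The proof goes through H\"older stability of the optimal occupation measure. Examples show that uniqueness of this measure does not imply $\gamma=0$, and that H\"older stability cannot give a bound better than $\eps/\log(1/\eps)$.
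\end{abstract}

\maketitle

\section{Introduction}

A degenerate ergodic control problem can be regularized by adding a small nondegenerate noise. For asymptotically flat dynamics, Suresh Kumar and Desai \cite{SD} bound the resulting change of the value by a multiple of the noise amplitude $\eps$. We ask whether a term of order $\eps$ is really present, and what it measures. For smooth data, a control that ignores the added noise feels it only at order $\eps^2$. A first order term must therefore come from a controller who watches the noise and uses it to break ties. So the question is whether an optimally controlled system can offer ties at a positive rate.

Let $\UU$ be a compact metric space. The state in $\R^d$ satisfies
\begin{equation}\label{sde}
dX^\eps(t)=m(X^\eps(t),U(t))\,dt+\sigma(X^\eps(t))\,dW(t)+\eps\,dB(t),\qquad 0\le\eps\le1 ,
\end{equation}
where $(W,B)$ is a $2d$-dimensional Wiener process for a filtration $\{\mathcal F_t\}$. An admissible control consists of such a filtered probability space and a progressively measurable process $U$ with values in the space $\mathcal P(\UU)$ of probability measures on $\UU$. Functions of $u\in\UU$ are extended to $\mathcal P(\UU)$ by integration. A control is thus a prescribed process, and the same control can be used for every $\eps$. The cost and the value are
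\[
\rho_\eps(U)=\liminf_{t\to\infty}\frac1t\,E\int_0^t r(X^\eps(s),U(s))\,ds,\qquad
\rho^*_\eps=\inf_U\rho_\eps(U).
\]
We write $X=X^0$ and $\rho^*=\rho^*_0$.

\begin{assumption*}[\bf A1]
The functions $m,r,D_xm,\nabla_xr$ are jointly continuous. The derivatives $D_xm$, $\nabla_xr$, $D\sigma$ are bounded and Lipschitz in $x$, uniformly in $u$. For some $\kappa>0$ and all $x,y,u$,
\begin{equation}\label{flat}
\langle m(x,u)-m(y,u),x-y\rangle+\tfrac12|\sigma(x)-\sigma(y)|^2\le-\kappa|x-y|^2 .
\end{equation}
\end{assumption*}

Here $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm. Condition \eqref{flat} is asymptotic flatness, see \cite[Chapter 7]{ABG}. It makes two solutions with the same control approach each other exponentially in $L^2$. Hence $\rho_\eps(U)$ is the same for all square integrable initial states.

We write $\pi(f)=\int f\,d\pi$, and $d_F$ for the distance to a set $F$. The letters $C,c$ denote positive constants that may change from line to line. The set $\G$ of \emph{ergodic occupation measures} consists of the $\pi\in\mathcal P(\R^d\times\UU)$ with finite second moment such that $\int\mathcal L^uf(x)\,d\pi=0$ for all $f\in C_c^\infty(\R^d)$, where $\mathcal L^u$ is the generator of $X$. We use the following result of \cite{BB,KS}.

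\begin{theorem}\label{stationary}
Consider a controlled stochastic differential equation with control space $\UU$, continuous coefficients of linear growth, and generator $\mathcal A^u$. Let $\pi$ be a probability measure with $\int\mathcal A^uf\,d\pi=0$ for all $f\in C_c^\infty$. Then there is a weak solution $(Y,U)$ such that $Y$ is stationary, $U(t)$ is a fixed measurable function of $Y(t)$, and $E[\delta_{Y(t)}\otimes U(t)]=\pi$.
\end{theorem}

We recall what is known about the error. For Lipschitz data, \cite[Theorem 3.3]{SD} states that $|\rho^*_\eps-\rho^*|\le C\eps$ and that optimal controls of the perturbed problem are asymptotically optimal for the original one. The underlying coupling argument bounds their loss by $C\eps$. Equation \eqref{sde} has the diffusion matrix $\sigma\sigma^T+\eps^2I$ proposed in \cite{SD}. That paper drives both systems by a single Wiener process; the two couplings coincide when $\sigma=0$.

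For the associated Hamilton--Jacobi--Bellman equation, the bound $C\eps$ is the classical square root of the viscosity $\eps^2/2$. A one sided bound of order $\eps^2$ under semiconcavity is also classical \cite{Li}, and expansions in $\eps^2$ hold where the limiting value function is regular \cite{Fl}. Better two sided bounds are known under convexity assumptions. Tu and Zhang \cite{TZ} obtain $O(\eps^2)$ for the ergodic constant of Tonelli Hamiltonians on the torus. Chaintron and Daudin \cite{CD} obtain $O(\eps^2|\log\eps|)$ on a finite horizon for uniformly convex Hamiltonians. Small noise ergodic problems with quadratic control cost are studied in \cite{ABB}. Our Hamiltonian grows at most linearly and need not be coercive, so these improvements do not apply.

We prove three things. First, under (A1),
\[
\rho^*_\eps=\rho^*-\gamma\eps+o(\eps),
\]
where $\gamma\ge0$ is given by a linear program (Theorem \ref{expansion}). Even when $\gamma>0$, an optimal control of the perturbed problem loses only $o(\eps)$ in the original problem. More precisely, its loss is at most $\omega(\eps)$ for a nondecreasing $\omega$ with $\int_0^1\omega(s)s^{-2}ds<\infty$. Conversely, for every such $\omega$ there is an example with loss at least $\omega(\eps)$ (Theorem \ref{dini}).

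Second, suppose that $\sigma=0$, that $\UU$ lies in a Euclidean space, and that $D_xm,\nabla_xr$ are locally Lipschitz in $(x,u)$. Our main result is that then
\begin{equation}\label{mainbound}
-\frac{C\eps}{\log^\beta(1/\eps)}\le\rho^*_\eps-\rho^*\le C\eps^2,\qquad 0<\eps\le\tfrac12,
\end{equation}
for some $\beta>0$ and almost every running cost (Theorems \ref{main} and \ref{typical}). ``Almost every'' refers to adding to $r$ a random Fourier series, of any prescribed finite smoothness. No convexity or controllability is assumed, and the dimension is arbitrary. We derive \eqref{mainbound} from H\"older stability of the optimal occupation measure.

Third, in a one step decision problem a unique optimal action rules out a first order gain. Here uniqueness is not enough: we give a linear system with smooth cost and a unique optimal occupation measure for which $\gamma>0$ (Theorem \ref{unique}). In a second example the optimal measure is H\"older stable and the error is at least $c\,\eps/\log(1/\eps)$ (Theorem \ref{slow}).

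The expansion is an envelope argument in the manner of Danskin \cite{Da}, applied to a first variation process; for such processes in ergodic control see \cite{OTV}. The proof of \eqref{mainbound} borrows several tools from ergodic optimization: subactions, the use of concavity to get typical uniqueness \cite{Ma,Mo2}, random series as a notion of typicality \cite{BZ}, and the repeated shortening of almost closed orbits \cite{Co,HLMXZ}. The closest results in that area say that optimizing measures have zero entropy for typical H\"older or Lipschitz functions over expanding maps and shifts \cite{Mo1,HKL}, and in the analytic setting on the circle \cite{GS,GSZ}. We need a quantitative count of \emph{nearly} optimal paths, with smooth costs and without expansivity. It rests on the observation that, under H\"older stability, the two end points of such a path almost determine its occupation measure.

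Section 2 contains the expansion, Section 3 the main result, and Section 4 the examples. Two standard lemmas are proved in the appendix.

\section{Degenerate ergodic control: first order expansion}

Given a control, let $Z$ solve the first variation equation
\begin{equation}\label{Z}
dZ(t)=D_xm(X(t),U(t))Z(t)\,dt+D\sigma(X(t))[Z(t)]\,dW(t)+dB(t).
\end{equation}
We take $X(0),Z(0)$ square integrable and $X^\eps(0)=X(0)+\eps Z(0)$. Letting $y\to x$ in \eqref{flat} gives
\begin{equation}\label{flatlin}
\langle D_xm(x,u)z,z\rangle+\tfrac12|D\sigma(x)[z]|^2\le-\kappa|z|^2 .
\end{equation}

\begin{lemma}\label{linear}
Assume (A1). Put $\Delta=X^\eps-X$ and $Y=\Delta-\eps Z$. With $C$ independent of the control and of the initial states,
\[
\limsup_{t\to\infty}E\big[|X(t)|^2+|Z(t)|^2\big]\le C,\qquad
\limsup_{t\to\infty}E\big[|\Delta(t)|^2+|Y(t)|\big]\le C\eps^2 .
\]
\end{lemma}

\begin{proof}
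The bounds on $X,Z,\Delta$ follow from It\^o's formula, \eqref{flat} and \eqref{flatlin}. Put $\delta_n=E\sup_{[n,n+1]}|\Delta|^2$. The usual estimate for Lipschitz coefficients gives $\delta_n\le C(E|\Delta(n)|^2+\eps^2)$. By Taylor's formula,
\[
dY=(D_xm\,Y+f_1)\,dt+(D\sigma[Y]+f_2)\,dW,\qquad Y(0)=0,\qquad |f_1|+|f_2|\le C|\Delta|^2 .
\]
Write $Y=\sum_{n\ge0}Y_n$, where $Y_n$ solves this linear equation with $f_1,f_2$ multiplied by the indicator of $[n,n+1)$. On $[t,t+h]\subset[n,n+1]$, the Burkholder--Davis--Gundy inequality with exponent one gives
\[
E\sup_{[t,t+h]}|Y_n|\le E|Y_n(t)|+C\sqrt h\,\Big(E\sup_{[t,t+h]}|Y_n|+\delta_n\Big).
\]
After localization, a fixed small $h$ yields $E\sup_{[n,n+1]}|Y_n|\le C\delta_n$. For $t\ge n+1$, \eqref{flatlin} gives $E[|Y_n(t)|^2\mid\mathcal F_{n+1}]\le e^{-2\kappa(t-n-1)}|Y_n(n+1)|^2$. By Jensen's inequality, $E|Y(t)|\le C\sum_{n\le t}e^{-\kappa(t-n)}\delta_n$, and the last bound follows.
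\end{proof}

Let $\hat\G\subset\mathcal P(\R^{2d}\times\UU)$ be the set of ergodic occupation measures of the pair $(X,Z)$, defined like $\G$ with the generator of this pair. It depends on neither $\eps$ nor $r$. For $\hat\pi\in\hat\G$ define the cost and the gain
\[
R(\hat\pi)=\int r(x,u)\,d\hat\pi,\qquad G(\hat\pi)=-\int\langle\nabla_xr(x,u),z\rangle\,d\hat\pi .
\]

\begin{lemma}\label{LP}
Assume (A1). The set $\hat\G$ is nonempty and compact, and $R,G$ are continuous on it. Consider the inequality
\begin{equation}\label{match}
|\rho_\eps(U)-R(\hat\pi)+\eps G(\hat\pi)|\le C\eps^2 .
\end{equation}
For every $\hat\pi\in\hat\G$ there is a control $U$ satisfying \eqref{match} for all $\eps$. For every $U$ and $\eps$ there is $\hat\pi\in\hat\G$ satisfying \eqref{match} and $\rho_0(U)\le R(\hat\pi)$. Moreover $\rho^*=\min_{\hat\G}R=\min_{\pi\in\G}\pi(r)$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{taylor}
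|r(X^\eps,U)-r(X,U)-\eps\langle\nabla_xr(X,U),Z\rangle|\le C(|\Delta|^2+|Y|).
\end{equation}
Given $\hat\pi$, apply Lemma \ref{linear} to the stationary solution from Theorem \ref{stationary}. This gives \eqref{match}, and it bounds the second moments uniformly on $\hat\G$. Compactness follows, and so does continuity, because the integrands of $R$ and $G$ have linear growth.

Given $U$ and $\eps$, take times $t_n\to\infty$ along which the lower limit $\rho_\eps(U)$ is attained. The mean empirical measures of $(X,Z,U)$ on $[0,t_n]$ have bounded second moments. By It\^o's formula any limit point $\hat\pi$ lies in $\hat\G$. It satisfies $\rho_0(U)\le R(\hat\pi)$, and \eqref{match} follows from \eqref{taylor}.

The case $\eps=0$ gives $\rho^*=\min R$. Finally, the $(x,u)$-marginal of any $\hat\pi\in\hat\G$ lies in $\G$, and $\pi(r)\ge\rho^*$ on $\G$ by Theorem \ref{stationary}.
\end{proof}

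For $\eps>0$ set
\begin{equation}\label{q}
q(\eps)=\max_{\hat\G}\Big(G-\frac{R-\rho^*}{\eps}\Big),\qquad
\gamma=\max\{G(\hat\pi):\hat\pi\in\hat\G,\ R(\hat\pi)=\rho^*\}.
\end{equation}

\begin{theorem}\label{expansion}
Assume (A1).

\noindent (i) We have $\gamma\ge0$, $q(\eps)\downarrow\gamma$ as $\eps\downarrow0$, and $|\rho^*_\eps-\rho^*+\eps q(\eps)|\le C\eps^2$. In particular
\[
\rho^*_\eps=\rho^*-\gamma\eps+o(\eps)\qquad\text{and}\qquad\rho^*_\eps\le\rho^*-\gamma\eps+C\eps^2 .
\]
(ii) If $\eps>0$ and $\rho_\eps(U)\le\rho^*_\eps+\eps^2$, then
\begin{equation}\label{loss}
\rho_0(U)-\rho^*\le2\eps\big(q(2\eps)-q(\eps)\big)+C\eps^2\le\omega(\eps),
\end{equation}
where $\omega$ is nondecreasing, independent of $U$, and $\int_0^1\omega(s)s^{-2}ds<\infty$. In particular $\omega(\eps)=o(\eps)$.
\end{theorem}

\begin{proof}
(i) The map $z\mapsto-z$ preserves $\hat\G$ and $R$ and changes the sign of $G$. So $\gamma\ge0$. The function $q$ is nondecreasing and $q\ge\gamma$. A maximizer for $q(\eps)$ has $R-\rho^*\le\eps\max G$ and $G\ge q(\eps)$. Passing to a limit point gives $q(0+)\le\gamma$. The bound on $\rho^*_\eps$ follows from Lemma \ref{LP}.

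(ii) Take $\hat\pi$ associated with $U$ and $\eps$ in Lemma \ref{LP}, and put $\delta=R(\hat\pi)-\rho^*$. By \eqref{match} and (i), $G(\hat\pi)-\delta/\eps\ge q(\eps)-C\eps$. Hence
\[
q(2\eps)\ge G(\hat\pi)-\frac{\delta}{2\eps}\ge q(\eps)+\frac{\delta}{2\eps}-C\eps .
\]
Since $\rho_0(U)-\rho^*\le\delta$, this is the first inequality. Let $\omega(\eps)$ be the supremum over $(0,\eps]$ of the middle term of \eqref{loss}. The numbers $q_k=q(2^{1-k})-q(2^{-1-k})$, $k\ge0$, are summable, and $\omega(2^{-n})\le C\sum_{k\ge n}2^{-k}(q_k+2^{-k})$. Thus $\sum_n2^n\omega(2^{-n})<\infty$, which gives both assertions about $\omega$.
\end{proof}

\section{Deterministic state dynamics: almost every cost}

In this section we add the following assumption.

\begin{assumption*}[\bf A2]
$\sigma=0$, $\UU\subset\R^{d'}$, and $D_xm,\nabla_xr$ are locally Lipschitz in $(x,u)$.
\end{assumption*}

By \eqref{flat}, $\frac{d}{dt}|X|\le-\kappa|X|+\max_u|m(0,u)|$. So there is a closed ball $\mathbb B$ that trajectories cannot leave and that contains every stationary solution. Then $\G$ is a compact subset of $\mathcal P(\mathbb K)$, where $\mathbb K=\mathbb B\times\UU$. Let $v\ge1$ be a bound for $|m|$ on $\mathbb K$.

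Put $D=d+d'$ and fix a cube in $\R^D$ with $\mathbb K$ in its interior. Let $g_1,g_2,\dots$ be the nonconstant sines and cosines having this cube as period cell, listed by increasing frequency and scaled so that $\Lip(g_j)=1$. They are uniformly bounded, and $\|g_j\|_{C^l}\le C_lj^{l-1}$ for $l\ge1$. For a signed measure $\nu$ on $\mathbb K$ with total mass zero and total variation $|\nu|$, put
\[
\|\nu\|=\sup_{\Lip(g)\le1}\nu(g),\qquad\|\nu\|_*=\sum_jj^{-2}|\nu(g_j)| .
\]
By Lemma \ref{fejer},
\begin{equation}\label{interp}
\|\nu\|\le C(1+|\nu|)\,\|\nu\|_*^{1/(4D+4)} .
\end{equation}
H\"older stability of the optimal occupation measure means the following.

\begin{assumption*}[\bf H]
There are $\pi^*\in\G$, $\alpha\in(0,1]$ and $C$ such that
\[
\|\pi-\pi^*\|\le C(\pi(r)-\rho^*)^\alpha\qquad\text{for all }\pi\in\G .
\]
\end{assumption*}

In particular $\pi^*$ is then the unique minimizer. Let $f$ be continuous on $\mathbb K$ and Lipschitz in $x$, and put $\rho[f]=\min_\G\pi(f)$. Lemma \ref{subaction} provides a subaction, that is, a function $\varphi_f$ with $\Lip(\varphi_f)\le\Lip_x(f)/\kappa$ such that
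\begin{equation}\label{slack}
D_f(s,t):=\int_s^t\big(f(X,U)-\rho[f]\big)+\varphi_f(X(t))-\varphi_f(X(s))\ge0
\end{equation}
for $s\le t$, along every trajectory in $\mathbb B$. Under (H), for $\Lip(g)\le1$ and $0<\tau\le1$,
\begin{equation}\label{tangent}
0\le\rho^*+\tau\pi^*(g)-\rho[r+\tau g]\le C\tau^{1+\alpha}.
\end{equation}
Indeed, a minimizer $\pi'$ for $r+\tau g$ has $\pi'(r)-\rho^*\le\tau(\pi^*-\pi')(g)\le C\tau$, and hence $\|\pi'-\pi^*\|\le C\tau^\alpha$.

\subsection{Nearly optimal paths}
In this subsection we assume (A1), (A2) and (H). Let $L$ be large, and fix $\hat\pi\in\hat\G$ with
\begin{equation}\label{excess}
R(\hat\pi)-\rho^*\le e^{-3L/\alpha}.
\end{equation}
Its $(x,u)$-marginal $\pi$ satisfies $\|\pi-\pi^*\|\le Ce^{-3L}$. Let $(X,Z,U)$ be a corresponding stationary solution, observed on the time interval $I=[-1,L^3]$. The constants below, and the threshold for $L$, do not depend on $\hat\pi$.

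A \emph{scale} is a number in $[e^{-L},e^{-\sqrt L}]$. For large $L$, a fixed positive power of a scale is smaller than any fixed negative power of $L$; we use this without comment. We also use the following elementary fact. If $f\ge0$ is $v$-Lipschitz on an interval of length at least $2\zeta/v$, then
\begin{equation}\label{tent}
\max f\ge\zeta\quad\Longrightarrow\quad\int f\ge\frac{\zeta^2}{2v}.
\end{equation}
For $s,t\in I$, in either order, put
\[
\nu_{s,t}=\int_s^t\delta_{X(w)}\otimes U(w)\,dw,\qquad\bar\nu_{s,t}=\nu_{s,t}-(t-s)\pi^* .
\]
The symbols $X',\nu',\bar\nu'$ refer to a second sample path. Set
\[
a=\frac{\alpha}{32(D+1)},\qquad b=\frac{a^2}{100},\qquad\beta=\frac1{80\log(1/b)} .
\]

\begin{lemma}\label{regular}
(i) There is an event of probability at least $1-1/L$, whose elements we call regular paths, with these properties. A regular path has $D_r(-1,L^3)\le e^{-L}$. For any two regular paths, any $s,t,s',t'\in I$ and any scale $\eta$,
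\begin{equation}\label{ends}
|X(s)-X'(s')|\le\eta,\ \ |X(t)-X'(t')|\le\eta\quad\Longrightarrow\quad\|\bar\nu_{s,t}-\bar\nu'_{s',t'}\|\le\eta^a .
\end{equation}
(ii) Let $\zeta$ be a scale, and let $F\subset\R^d$ satisfy $\pi^*(d_F)\le\zeta^3$. Then $\max_Id_F(X)\le\zeta$ with probability at least $1-1/L$.
\end{lemma}

\begin{proof}
(i) Let $e^{-L}\le\tau\le1$, $f=r+\tau g_j$ and $\psi=(\varphi_f-\varphi_r)/\tau$, so that $\Lip(\psi)\le C/\tau$. Subtract the definitions of $D_f$ and $D_r$. Both are nonnegative and additive in the time interval. With \eqref{tangent} this gives, for all $s,t\in I$,
\[
|\bar\nu_{s,t}(g_j)+\psi(X(t))-\psi(X(s))|\le\mathcal E_{j,\tau}:=\frac{(D_f+D_r)(-1,L^3)}{\tau}+CL^3\tau^\alpha .
\]
By stationarity, \eqref{tangent} and \eqref{excess},
\[
E\,D_f(0,1)=\pi(f)-\rho[f]\le\pi(r)-\rho^*+\tau\|\pi-\pi^*\|+C\tau^{1+\alpha}\le C\tau^{1+\alpha},
\]
and the same bound holds for $D_r$. So $\mathcal E_\tau=\sum_jj^{-2}\mathcal E_{j,\tau}$ has mean at most $CL^3\tau^\alpha$.

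Call a path regular if $D_r(-1,L^3)\le e^{-L}$ and $\mathcal E_\tau\le\tau^{\alpha/2}$ for every $\tau=e^{-n}$ with $n$ an integer in $[\sqrt L/4,L]$. Markov's inequality gives the bound on the probability. Given a scale $\eta$, choose such a $\tau$ in $[\sqrt\eta,e\sqrt\eta]$. Under the hypothesis of \eqref{ends},
\[
\|\bar\nu_{s,t}-\bar\nu'_{s',t'}\|_*\le C\eta/\tau+2\tau^{\alpha/2}\le C\eta^{\alpha/4}.
\]
By \eqref{interp}, $\|\bar\nu_{s,t}-\bar\nu'_{s',t'}\|\le CL^3\eta^{2a}\le\eta^a$.

(ii) We have $E\int_Id_F(X)\,dt=|I|\pi(d_F)\le CL^3\zeta^3$. Apply \eqref{tent} and Markov's inequality.
\end{proof}

Say that a path $X$ \emph{follows} $X'$ up to time $T$ if for every $t\in[0,T]$ there is $t'\in I$ with
\[
|t-t'|\le2/T\qquad\text{and}\qquad|X(t)-X'(t')|\le e^{-\sqrt L}.
\]
The next lemma is the main step.

\begin{lemma}\label{count}
There are $T\in[L^{4\beta},L^2]$ and an event $\Omega_1$ of probability at least $1-2/L$, consisting of regular paths, with the following property. The paths in $\Omega_1$ can be divided into at most $e^{C\sqrt T}$ classes so that any two paths of one class follow each other up to time $T$.
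\end{lemma}

\begin{proof}
If the $x$-marginal of $\pi^*$ is a point mass, apply Lemma \ref{regular}(ii) to this point with $\zeta=e^{-L}$. One class then suffices. So assume that
\[
\varsigma:=\min_{y\in\mathbb B}\int|x-y|\,d\pi^*>0 .
\]

\emph{Step 1: gates.} Consider a regular path. Let $\delta$ be the diameter of $X([t,t+1])$ and let $g(x)=|x-X(t)|$. By \eqref{slack} and \eqref{tangent},
\[
0\le D_{r+\tau g}(t,t+1)\le e^{-L}+C\delta-\tau\varsigma+C\tau^{1+\alpha}.
\]
A fixed small $\tau$ gives $\delta\ge c$. Hence, for some $c_0>0$, in each unit time interval some coordinate of $X$ ranges over an interval of length at least $c_0$. During that time the path meets every grid
\[
H_o=\bigcup_{i=1}^d\{x:x_i\in o+c_0\mathbb Z\},\qquad o\in[0,c_0].
\]

Call finitely many sets of diameter at most $\eta$ a \emph{system of gates} at scale $\eta$ if, outside an event of probability at most $1/L$, every regular path visits one of them in every unit subinterval of $I$. Covering $\mathbb B$ gives a system of $C\eta^{-d}$ gates. For $T\ge1$ put
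\[
\mathsf d(T)=\inf\{\pi^*(d_\Gamma):\Gamma\text{ is a curve of length at most }v(T+2)\}.
\]
We claim that, for any scale $\eta$,
\begin{equation}\label{gates}
\mathsf d(T)<\eta^3\quad\Longrightarrow\quad\text{there is a system of at most $CT$ gates at scale $\eta$.}
\end{equation}
Indeed, by Lemma \ref{regular}(ii), with probability at least $1-1/L$ the path stays within $\eta$ of a fixed curve of length at most $v(T+2)$. Cover this neighbourhood by $CT/\eta$ cubes of diameter $\eta$. If $o$ is uniformly distributed, each cube meets $H_o$ with probability at most $d\eta/c_0$. So some $H_o$ meets at most $CT$ of the cubes, and these serve as gates.

\emph{Step 2: three cases.} Put
\[
T_1=L^2,\qquad T_2=L^{4\beta},\qquad\eta_1=e^{-L},\qquad\eta_2=\eta_1^{b/3},\qquad\eta_3=\eta_2^{b/3}.
\]
By \eqref{gates}, at least one of the following holds.
\begin{itemize}
\item[(a)] $\mathsf d(T_1)\ge\eta_1^b$, and there are $Ce^{dL}$ gates at scale $\eta_1$.
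\item[(b)] $\mathsf d(T_2)\ge\eta_2^b$, and there are $CL^2$ gates at scale $\eta_2$.
\item[(c)] There are $CT_2$ gates at scale $\eta_3$.
\end{itemize}

\emph{Step 3: cases (a) and (b).} Let $(T,\eta)$ be $(T_1,\eta_1)$ or $(T_2,\eta_2)$, respectively. Let $\Omega_1$ consist of the regular paths that visit a gate in every unit interval. For each of them choose a visit at a time $s\in[-1,0]$ and a visit at a time $w\in[T,T+1]$. Classify the paths by these two gates and by $\lfloor Ts\rfloor$. In both cases there are at most $e^{C\sqrt T}$ classes.

Take $X,X'$ in one class. Suppose that $t\in[s,w]$, $t'\in[s',w']$ and $|X(t)-X'(t')|\le\zeta$ for a scale $\zeta\ge\eta$. With $\lambda=(t-s)-(t'-s')$, \eqref{ends} reads
\begin{equation}\label{sync0}
\|\nu_{s,t}-\nu'_{s',t'}-\lambda\pi^*\|\le\zeta^a .
\end{equation}
If $\lambda\ge0$, test this with the distance to $X([s,t])$ to get $\lambda\,\mathsf d(T)\le\zeta^a$. If $\lambda<0$, exchange the two paths. Thus
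\begin{equation}\label{sync}
|\lambda|\le\zeta^a\eta^{-b}.
\end{equation}

Apply this first with $(t,t',\zeta)=(w,w',\eta)$. Testing \eqref{sync0} with the distance $g$ to $X'([s',w'])$ gives $\int_s^wg(X)\,dt\le C\eta^{a-b}$. By \eqref{tent}, every $t\in[s,w]$ therefore has a partner $t'\in[s',w']$ with $|X(t)-X'(t')|\le\eta^{a/3}$. Now apply \eqref{sync} to this pair, with $\zeta=\eta^{a/3}$. We get
\[
|t-t'|\le|s-s'|+\eta^{a^2/3-b}\le2/T .
\]
So $X$ follows $X'$.

\emph{Step 4: case (c), choice of a loop.} Let $T=T_2$. Fix one regular path $y$ that visits a gate in every unit interval. By the pigeonhole principle there is an interval $J_0\subset I$, of length $\ell_0\in[1,CT]$, at whose end points the values of $y$ differ by at most $\zeta_0=\eta_3$. Put $\zeta_{i+1}=\zeta_i^b$. Suppose $J_i$ is defined and has length $\ell_i$. If it has a subinterval of length in $[\ell_i/4,3\ell_i/4]$ at whose end points the values of $y$ differ by at most $\zeta_{i+1}$, call it $J_{i+1}$. Otherwise stop.

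Let $c_1=\min\{1,\varsigma/(2v)\}$, and let $i_*$ be the least integer with $(3/4)^{i_*}\ell_0<c_1$. Then $i_*\le4\log T+C$, so $b^{i_*}\ge cL^{-1/5}$ by the choice of $\beta$. Hence $\zeta_i\le e^{-L^{3/4}}$ for $i\le i_*$. Write $\nu^y_J$ for the occupation measure of $y$ and its control on $J$. If $J_i$ is defined and $i\le i_*$, then \eqref{ends} with $s'=t'=\min J_i$ gives
\begin{equation}\label{loop}
\|\nu^y_{J_i}-\ell_i\pi^*\|\le\zeta_i^a .
\end{equation}
Testing with $|x-y(\min J_i)|$ yields $\ell_i\varsigma\le v\ell_i^2+\zeta_i^a$, which excludes $\ell_i\in[c_1/4,c_1]$. By induction $\ell_i>c_1$. So the construction stops before step $i_*$.

Denote the final objects by $J,\ell,\zeta$. Then $c_1<\ell\le CT$ and $\eta_3\le\zeta\le e^{-L^{3/4}}$. From now on, $y$ and its control denote the $\ell$-periodic extensions from $J$, taken half open. The extension has jumps of size at most $\zeta$. Since the construction stopped,
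\begin{equation}\label{far}
|y(s)-y(s')|>\zeta^b\qquad\text{whenever }\ \ell/4\le|s-s'|\le3\ell/4 .
\end{equation}

\emph{Step 5: case (c), paths run along the loop.} By \eqref{loop}, $\pi^*(d_{y(J)})\le\zeta^{3a/4}$. Let $\Omega_1$ consist of the regular paths that stay within $\zeta^{a/4}$ of $y(J)$. It has the required probability by Lemma \ref{regular}(ii).

Take $X$ in $\Omega_1$ and put $\eta=2\zeta^{a/4}$. Suppose that $|X(t)-y(s)|\le\eta$ and $0\le t'-t\le\zeta^{2b}$, with $t,t'\in I$. Choose $s'$ with $|X(t')-y(s')|\le\eta$ and $|s'-s|\le\ell/2$. Put $\lambda=(t'-t)-(s'-s)$. Apply \eqref{ends} to the representatives of $s,s'$ in $J$, and use \eqref{loop} if $s,s'$ lie in different periods. This gives
\[
\|\nu_{t,t'}-\nu^y_{s,s'}-\lambda\pi^*\|\le\eta^a+\zeta^a\le3\zeta^{25b}.
\]
Let $\bar s=(s+s'+\ell)/2$ and $g(x)=(\zeta^b/2-|x-y(\bar s)|)^+$. By \eqref{far}, $g$ vanishes on the arc of $y$ between $s$ and $s'$. It also vanishes on $X([t,t'])$, which lies within $\eta+v\zeta^{2b}<\zeta^b/2$ of $y(s)$. On the other hand, \eqref{tent} and \eqref{loop} give
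\[
\pi^*(g)\ge\ell^{-1}\big(\zeta^{2b}/(8v)-\zeta^a\big)\ge\zeta^{3b}.
\]
Therefore $|\lambda|\le3\zeta^{22b}$.

Choose $s_0\in J$ with $|X(-1)-y(s_0-1)|\le\eta$. Any $t\in[-1,T+1]$ is reached from $-1$ in at most $CT\zeta^{-2b}$ steps of the above kind. Adding the errors,
\[
|X(t)-y(s_0+t)|\le\eta+\zeta+CT\zeta^{20b}\le\zeta^b,\qquad-1\le t\le T+1 .
\]
Classify the paths by $\lfloor Ts_0\rfloor$. There are at most $CT^2$ classes. Two paths of one class follow each other, with $t'=t+s_0-s_0'$.
\end{proof}

A controller who has so few paths to choose from can gain little from the noise.

\begin{lemma}\label{gain}
Under \eqref{excess}, $|G(\hat\pi)|\le CL^{-\beta}$.
\end{lemma}

\begin{proof}
Take $T$ and $\Omega_1$ from Lemma \ref{count}. Put $A=D_xm(X,U)$ and $k=\nabla_xr(X,U)$. For each path, let $p$ solve
\[
\dot p=-A^{\top}p-k\quad\text{on }[0,T],\qquad p(T)=0 .
\]
By \eqref{flatlin} this equation is exponentially stable backwards in time. So $|p|+|\dot p|\le C$. Pathwise integration by parts in \eqref{Z} gives
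\begin{equation}\label{dual}
\int_0^T\langle k,Z\rangle\,dt=\langle p(0),Z(0)\rangle+\int_0^T\langle p,dB\rangle ,
\end{equation}
where the last integral is a Riemann--Stieltjes integral. The left side has mean $-TG(\hat\pi)$.

Let two paths belong to one class. By \eqref{ends} with $\eta=e^{-\sqrt L}$, and since $\|\bar\nu'_{s,t}\|\le C|t-s|$, we have $\|\nu_{0,t}-\nu'_{0,t}\|\le C/T$ on $[0,T]$. By (A2), the functions $\Lambda(t)=\int_0^t(A-A')$ and $K(t)=\int_0^t(k-k')$ are then $O(1/T)$. The function $w=p-p'+\Lambda^\top p'+K$ satisfies
\[
\dot w=-A^\top(p-p')+\Lambda^\top\dot p'=-A^\top w+O(1/T),\qquad w(T)=O(1/T).
\]
Hence $w=O(1/T)$, and $|p-p'|\le C/T$ on $[0,T]$.

Choose one path from each class. This gives deterministic functions $p_1,\dots,p_N$ with $N\le e^{C\sqrt T}$. The variables $\int_0^T\langle p_i,dB\rangle$ are centred Gaussian with variance at most $CT$. The largest of their absolute values therefore has mean at most $C\sqrt{T\log(2N)}\le CT^{3/4}$.

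For $0<\delta\le1$, let $M(\delta)$ be the supremum of $|\int_0^T\langle f,dB\rangle|$ over all $f$ with $|f|\le C\delta$ and $|\dot f|\le C$. Divide $[0,T]$ into intervals of length between $\delta/2$ and $\delta$. Integration by parts bounds the integral over each interval by $C\delta$ times the oscillation of $B$ there. So $\|M(\delta)\|_{L^2}\le CT\sqrt\delta$. Now
\[
\Big|\int_0^T\langle p,dB\rangle\Big|\le\max_i\Big|\int_0^T\langle p_i,dB\rangle\Big|+M(1/T)+\mathbf 1_{\Omega_1^c}M(1).
\]
Taking means in \eqref{dual}, we get $T|G(\hat\pi)|\le C(1+T^{3/4}+T^{1/2}+TL^{-1/2})$. Since $T\ge L^{4\beta}$, the lemma follows.
\end{proof}

\subsection{Error bounds}

\begin{theorem}\label{main}
Assume (A1), (A2) and (H). Then $\gamma=0$, and \eqref{mainbound} holds with an exponent $\beta>0$ that depends only on $\alpha$ and $d+d'$. Moreover, for $0<\eps\le1/2$, every control with $\rho_\eps(U)\le\rho^*_\eps+\eps^2$ satisfies
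\[
\rho_0(U)-\rho^*\le\frac{C\eps}{\log^\beta(1/\eps)} .
\]
\end{theorem}

\begin{proof}
A maximizer $\hat\pi$ for $q(\eps)$ has $R(\hat\pi)-\rho^*\le C\eps$. For small $\eps$ it thus satisfies \eqref{excess} with $L=\frac\alpha4\log(1/\eps)$. By Lemma \ref{gain}, $0\le q(\eps)\le G(\hat\pi)\le C\log^{-\beta}(1/\eps)$. Since $q$ is bounded, all assertions follow from Theorem \ref{expansion}.
\end{proof}

\begin{theorem}\label{typical}
Assume (A1) and (A2).

\noindent (i) Fix $s\ge3$. Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[-1,1]$, and put
\[
r_\theta=r+\sum_j\theta_jj^{-s}g_j .
\]
For almost every $\theta$, the cost $r_\theta$ satisfies (H), with $\alpha$ depending only on $s$ and $d+d'$. Hence the conclusions of Theorem \ref{main} hold for $r_\theta$, with $C$ depending on $\theta$.

\noindent (ii) In the space of $C^\infty$ functions $g$ on $\R^D$ with the chosen period cell, those for which the cost $r+g$ has $\gamma=0$ form a dense $G_\delta$ set.
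\end{theorem}

\begin{proof}
(i) The series converges in $C^l$ when $s\ge l+1$, so $r_\theta$ satisfies (A1) and (A2). The function $F(\theta)=\rho[r_\theta]$ is concave in each $\theta_j\in\R$, with Lipschitz constant at most $C$. Let $\mathbf e_j$ be the $j$th coordinate vector, and put
\[
\Delta_j(h)=2F(\theta)-F(\theta+h\mathbf e_j)-F(\theta-h\mathbf e_j)\ge0 .
\]
The integral of $\Delta_j(h)$ over $\theta_j\in\R$ is $h^2$ times the total variation of $\partial_jF$. So $E\Delta_j(h)\le Ch^2$, and $\sum_{j\ge1,\,n\ge0}j^{-2}2^{3n/2}\Delta_j(2^{-n})$ has finite mean. For almost every $\theta$, therefore,
\[
\Delta_j(h)\le C_\theta j^2h^{3/2}\qquad\text{for all $j$ and all }h=2^{-n},\ n\ge0 .
\]

Fix such a $\theta$ and a minimizer $\pi^*$ for $r_\theta$. Let $\pi\in\G$ and $\delta=\pi(r_\theta)-F(\theta)$; we may assume $\delta\le1$. Bound $F(\theta\pm h\mathbf e_j)$ from above using $\pi$, and $F(\theta\mp h\mathbf e_j)$ using $\pi^*$. Adding the two bounds gives
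\[
hj^{-s}|(\pi-\pi^*)(g_j)|\le\delta+\Delta_j(h).
\]
Take $h$ within a factor $2$ of $\delta^{2/3}$, or let $h\to0$ if $\delta=0$. Then
\[
|(\pi-\pi^*)(g_j)|\le C_\theta\min\{1,\,j^{s+2}\delta^{1/3}\}\le C_\theta\,j^{1/2}\delta^{1/(6s+12)}.
\]
So $\|\pi-\pi^*\|_*\le C_\theta\delta^{1/(6s+12)}$, and \eqref{interp} gives (H).

(ii) By \eqref{q}, each $q(\eps)$ is continuous in $g$ for the $C^1$ norm. Since $\gamma=\inf_\eps q(\eps)$, the condition $\gamma<1/n$ is $C^1$-open. Given a smooth $g$ and $l\ge2$, apply (i) to $r+g$ with $s=l+1$. The random series is arbitrarily small in $C^l$ with positive probability. So some $C^l$-small perturbation of $g$ has $\gamma=0$, and a close mollification of it has $\gamma<1/n$. Thus each set $\{\gamma<1/n\}$ is open and dense in $C^\infty$, and Baire's theorem applies.
\end{proof}

\section{Sharpness: three examples}

All the examples have $\sigma=0$ and linear dynamics, and satisfy (A1) and (A2). In them $X^\eps=X+\eps Z$, where $dZ=-Z\,dt+dB$. We take $Z$ stationary.

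\begin{theorem}\label{dini}
Let $\omega\ge0$ be nondecreasing on $(0,1]$ with $\int_0^1\omega(s)s^{-2}ds<\infty$. There is a problem with $d=1$, and there are optimal controls $U_\eps$ of its perturbations, such that $\rho_0(U_\eps)-\rho^*\ge\omega(\eps)$ for all $\eps\in(0,1]$.
\end{theorem}

\begin{proof}
The numbers $\lambda_n=2^n\omega(2^{1-n})/P(Z(0)>1)$, $n\ge1$, are summable. Let $\UU\subset\R^2$ consist of $0$ and the points $u^k=\sum_{n\ge k}\lambda_n(1,2^{-n})$, $k\ge1$. Put $m=-x$ and $r=u_2-u_1x$. Then $\rho^*=0$ and $r(x,u^k)=\sum_{n\ge k}\lambda_n(2^{-n}-x)$.

The control does not affect the state, so it is optimal to minimize $r(X^\eps(t),\cdot)$ at each time. At $x>0$ we choose $u^k$ with $k$ the least index such that $2^{-k}<x$, and at $x\le0$ we choose $0$. Take $X=0$, and let $2^{-n}<\eps\le2^{1-n}$. Whenever $Z(t)>1$, this control has $u_2\ge2^{-n}\lambda_n$. Its cost in the unperturbed problem is $Eu_2\ge\omega(2^{1-n})\ge\omega(\eps)$.
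\end{proof}

The same $m$ and $r$ with $\UU=[-1,1]\times\{0\}$ give $\gamma=E|Z(0)|>0$. There every control is optimal when $\eps=0$. We now build problems in which ties persist although the optimal occupation measure is unique.

Let $S$ be the left shift on $\{-1,1\}^{\mathbb Z}$. Let $\Sigma$ be a closed invariant subset that carries exactly one invariant probability measure $\mu$. Fix a smooth nondecreasing $h$ with $h=0$ on $[0,2/5]$ and $h=1$ on $[3/5,1]$. For any sequence $\xi$ and $t\in[0,1]$, put $w(\xi)=\sum_{j\ge1}e^{-j}\xi_{-j}$ and
\begin{align*}
y(\xi,t)&=\big(\cos2\pi t,\ \sin2\pi t,\ t(1-t)\xi_0,\ e^{-t}(w(\xi)+h(t)\xi_0)\big)\in\R^4,\\
u(\xi,t)&=\big(y(\xi,t),\ y(\xi,t)+\partial_ty(\xi,t)\big)\in\R^8 .
\end{align*}
Then $y(\xi,1)=y(S\xi,0)$, and $y+\partial_ty$ depends only on $(\xi_0,t)$. If $j\ge1$ is the least index with $\xi_{-j}\ne\tilde\xi_{-j}$, then
\begin{equation}\label{code}
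|w(\xi)-w(\tilde\xi)|\ge2e^{-j}\Big(1-\frac1{e-1}\Big)\ge\tfrac12e^{-j}.
\end{equation}
Write $x=(x',x_5)\in\R^4\times\R$ and $u=(u',u'')\in\R^4\times\R^4$. The control problem is
\begin{equation}\label{model}
\begin{gathered}
\UU=u(\Sigma\times[0,1]),\qquad m(x,u)=-x+(u'',0),\\
r(x,u)=\sqrt{1+|x'-u'|^2}-1-x_5u''_4 .
\end{gathered}
\end{equation}
Every $\pi\in\G$ is carried by $\{x_5=0\}\cap\mathbb K$. So $\pi(r)\ge0$ and $\int|x'-u'|\,d\pi\le C\sqrt{\pi(r)}$. The image $\pi^*$ of $\mu\otimes dt$ under $(\xi,t)\mapsto((y(\xi,t),0),u(\xi,t))$ belongs to $\G$ and has cost zero. Hence $\rho^*=0$.

\begin{lemma}\label{upper}
Let $3\le n\le N$ and $M\ge1$. Suppose that for every function $\Phi$ of $(\xi_{-n},\dots,\xi_0)$ with $|\Phi|\le1$ there is a function $\chi$ of $(\xi_{-N},\dots,\xi_{-1})$ such that, on $\Sigma$,
\[
|\chi|\le M\qquad\text{and}\qquad|\Phi+\chi\circ S-\chi-\mu(\Phi)|\le e^{-n}.
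\]
Then in \eqref{model} every $\pi\in\G$ satisfies $\|\pi-\pi^*\|\le Ce^{-n}+CMe^{3N}\sqrt{\pi(r)}$.
\end{lemma}

\begin{proof}
Replacing $x$ by $(u',0)$ changes the integral of a $1$-Lipschitz function by at most $C\sqrt{\pi(r)}$. So it suffices to bound $\pi(g)$ from above when $g$ depends only on $u$, $\Lip(g)\le2$ and $\pi^*(g)=0$.

Put $\tau=e^{-n}$. The function $g(u(\xi,t))$ is $C$-Lipschitz in $t$, and it changes by at most $C\tau$ when symbols other than $\xi_{-n},\dots,\xi_0$ change. Maximize over those symbols, mollify in $t$ at scale $\tau$, and add $C\tau$. Then interpolate to a constant upper bound $C_0$ within distance $2\tau$ of $t=0$ and $t=1$. This gives a function $\phi(\xi,t)\ge g(u(\xi,t))$ that depends only on $\xi_{-n},\dots,\xi_0,t$, is smooth in $t$, and satisfies
\[
|\phi|\le C,\quad|\partial_t\phi|\le C/\tau,\quad\phi=C_0\ \text{ for }t\notin[\tau,1-\tau],\quad\iint\phi\,d\mu\,dt\le C\tau .
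\]
Apply the hypothesis, after scaling, to $\Phi=\int_0^1\phi\,dt$. We get $\chi$ with $|\chi|\le CM$ such that $\Theta=\Phi+\chi\circ S-\chi$ satisfies $|\Theta|\le C\tau$. Define
\[
\psi(\xi,t)=\chi(\xi)-\int_0^t\phi(\xi,s)\,ds+h(t)\Theta(\xi).
\]
Then $\psi(\xi,1)=\psi(S\xi,0)$ and $\partial_t\psi\le-g(u(\xi,t))+C\tau$.

We check that $\psi$ is a function of $y(\xi,t)$. Consider the points of $\mathcal Y=y(\Sigma\times[0,1])$ within distance $ce^{-N}$ of a given $y(\xi,t)$, with $c$ small. If $t\in[\tau/2,1-\tau/2]$, their third coordinates show that they share $\xi_0$. By \eqref{code} they then share $\xi_{-N},\dots,\xi_{-1}$. Otherwise, identify $(\xi,t)$ for $t<0$ with $(S^{-1}\xi,t+1)$, and represent the points with $|t|\le\tau$. In this range $y_4=e^{-t}w(\xi)$ and $\psi=\chi(\xi)-C_0t$, and the points again share $\xi_{-N},\dots,\xi_{-1}$. In both cases $\psi$ agrees on these points with a smooth function of the polar angle of $(y_1,y_2)$, of $C^2$ norm at most $CMe^n$. By a partition of unity, $\psi(\xi,t)=\Psi(y(\xi,t))$ for a smooth $\Psi$ on $\R^4$ with $\|\Psi\|_{C^2}\le CMe^{3N}$.

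For $u=u(\xi,t)$ we have $\langle\nabla\Psi(u'),u''-u'\rangle=\partial_t\psi\le-g(u)+C\tau$. Therefore
\[
0=\int\langle\nabla\Psi(x'),u''-x'\rangle\,d\pi\le-\pi(g)+C\tau+CMe^{3N}\sqrt{\pi(r)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lower}
Let $\xi$ be a random sequence in $\{-1,1\}^{\mathbb Z}$ with $\xi_i$ measurable for $\mathcal F_{\max(i,0)}$. Let $N\ge1$, and suppose that almost surely every word of length $N$ in $\xi$ occurs in some element of $\Sigma$. Then in \eqref{model}
\[
\rho^*_\eps\le Ce^{-2N}+C\eps^2-c_h\,\eps\,\liminf_{n\to\infty}\frac1n\sum_{i=1}^nE[Z_5(i)\xi_i],
\]
where $c_h=\int_0^1e^{-2t}h'(t)\,dt>0$.
\end{lemma}

\begin{proof}
On $[i,i+1)$ use the control $u(\xi^{(i)},t-i)$. Here $\xi^{(i)}\in\Sigma$ is a function of $\xi_{i-N+1},\dots,\xi_i$ and has these symbols at the places $-N+1,\dots,0$. The unperturbed equation has the solution $X(t)=(y(S^i\xi,t-i),0)$, along which $|x'-u'|\le Ce^{-N}$. So along $X^\eps$ the term $\sqrt{1+|x'-u'|^2}-1$ has mean at most $Ce^{-2N}+C\eps^2$. For the remaining term, note that $u''_4=e^{-t}h'(t)\xi_i$ at time $i+t$, and that $E[Z_5(i+t)\mid\mathcal F_i]=e^{-t}Z_5(i)$.
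\end{proof}

\begin{theorem}\label{unique}
There is a problem of the form \eqref{model} that has a unique optimal ergodic occupation measure and has $\gamma>0$.
\end{theorem}

\begin{proof}
There are uniquely ergodic subshifts on two symbols whose invariant measure has positive entropy \cite{HK,Gr}. Let $\Sigma$ be one of them. For $\Phi$ as in Lemma \ref{upper}, the function $\chi=-\sum_{j=1}^{J-1}(1-j/J)\,\Phi\circ S^{-j}$ satisfies
\[
\Phi+\chi\circ S-\chi=\frac1J\sum_{j=0}^{J-1}\Phi\circ S^{-j}.
\]
By unique ergodicity, the right side tends to $\mu(\Phi)$ as $J\to\infty$, uniformly on $\Sigma$ and, for fixed $n$, uniformly in $\Phi$. So Lemma \ref{upper} applies for every $n$, with some $N$ and $M$. Hence $\pi(r)=0$ forces $\pi=\pi^*$.

Next we correlate a sample from $\mu$ with the noise. The variables $\zeta_i=Z_5(i)-e^{-1}Z_5(i-1)$, $i\ge1$, are independent, identically distributed centred Gaussians. Sample $(\xi_i)_{i\le0}$ from $\mu$ at time $0$. For $i\ge1$ let $P_i=\mu(\xi_i=1\mid\xi_j,\ j<i)$. Put $\xi_i=1$ exactly when $\zeta_i$ lies in the upper tail of its law that has probability $P_i$. Then $\xi$ has law $\mu$. Given $\mathcal F_i$, its future has law $\mu(\cdot\mid\xi_j,\ j\le i)$.

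The conditional mean of $\sum_{j\ge0}e^{-j}\xi_{i+j}$ given $\mathcal F_i$ is thus a function of $(\xi_j)_{j\le i}$. It increases by at least $c=2-2/(e-1)>0$ when $\xi_i$ changes from $-1$ to $1$. Since $\zeta_i$ is centred and independent of $\mathcal F_{i-1}$,
\[
E\Big[\zeta_i\sum_{j\ge0}e^{-j}\xi_{i+j}\Big]\ge c\,E[\zeta_i\mathbf 1_{\{\xi_i=1\}}]=:c' .
\]
The number $c'$ does not depend on $i$. It is positive, because positive entropy means that $0<P_i<1$ with positive probability. As $Z_5(l)=e^{-l}Z_5(0)+\sum_{i=1}^le^{-(l-i)}\zeta_i$, we get $\sum_{l=1}^nE[Z_5(l)\xi_l]\ge c'n-C$. Lemma \ref{lower}, with $N\to\infty$, gives $\gamma\ge c_hc'>0$.
\end{proof}

\begin{theorem}\label{slow}
There is a problem of the form \eqref{model} that satisfies (H) and has
\[
\rho^*_\eps\le\rho^*-\frac{c\,\eps}{\log(1/\eps)}\qquad\text{for all small }\eps .
\]
\end{theorem}

\begin{proof}
Write $\mathtt a=1$ and $\mathtt b=-1$. Consider the substitution $\vartheta(\mathtt a)=\mathtt{aabb}$, $\vartheta(\mathtt b)=\mathtt{abab}$. Let $\Sigma$ consist of the sequences all of whose words occur in some $\vartheta^k(\mathtt a)$. The substitution is primitive, so $\Sigma$ is uniquely ergodic, and each element of $\Sigma$ is a shift of $\vartheta(\xi)$ for some $\xi\in\Sigma$; see \cite{Qu}. Thus each element is a concatenation of the two \emph{$k$-blocks} $\vartheta^k(\mathtt a),\vartheta^k(\mathtt b)$, of length $4^k$.

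The word $\mathtt{aa}$ occurs only at the beginning of a block $\vartheta(\mathtt a)$, and $\mathtt{bbb}$ never occurs. Hence any $16$ consecutive symbols contain $\mathtt{aa}$ and determine the cuts between $1$-blocks. A word of length $l$ contains at least $l/4-2$ complete $1$-blocks. By induction, any $5\cdot4^k-4$ consecutive symbols determine the cuts between $k$-blocks.

Let $\Phi$ be as in Lemma \ref{upper}, and let $k$ be least with $4^{k-2}\ge n$. Both $(k-1)$-blocks end with $\vartheta^{k-2}(\mathtt b)$. So the sum of $\Phi(S^i\xi)$ over the positions $i$ of a $(k-1)$-block depends only on the type of that block. Each $k$-block contains two $(k-1)$-blocks of each type. The sum over a $k$-block is therefore a constant, necessarily $4^k\mu(\Phi)$. Let $i_0\le0$ be the first position of the $k$-block containing $0$, and put
\[
\chi(\xi)=-\sum_{i=i_0}^{-1}\big(\Phi(S^i\xi)-\mu(\Phi)\big).
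\]
Then $\Phi+\chi\circ S-\chi=\mu(\Phi)$. So Lemma \ref{upper} applies with $N=M=5\cdot4^k\le320n$. It gives $\|\pi-\pi^*\|\le Ce^{-n}+Ce^{Cn}\sqrt{\pi(r)}$ for all $n\ge3$. Optimizing over $n$ gives (H).

For the gain, take any $k\ge1$ and let $\xi$ be a concatenation of $k$-blocks, fixed before time $0$. In each later block, let $i$ be the first position at which the two types differ. Choose the type at time $i$ so that $\xi_i$ is the sign of $Z_5(i)$. The earlier symbols of the block are deterministic and contribute nothing to $\sum_lE[Z_5(l)\xi_l]$. The later ones are $\mathcal F_i$-measurable, so the symbol $\xi_{i+j}$ contributes at least $-e^{-j}E|Z_5(0)|$. Each block thus contributes at least $(1-1/(e-1))E|Z_5(0)|>0$.

All four words of length two occur in $\Sigma$. Hence so does every word of length $4^k$ in $\xi$. By Lemma \ref{lower},
\[
\rho^*_\eps\le Ce^{-2\cdot4^k}+C\eps^2-c\,\eps\,4^{-k}.
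\]
It remains to choose $k$ with $\log(1/\eps)\le4^k<4\log(1/\eps)$.
\end{proof}

\begin{remark}
Theorem \ref{slow} shows that under (H) the logarithm in \eqref{mainbound} cannot be replaced by a power of $1/\eps$, and that $\beta$ cannot in general exceed $1$. We have not determined the best $\beta$. Nor do we know whether a better rate holds for almost every cost, or whether Theorem \ref{typical} extends to degenerate $\sigma\neq0$. Lemma \ref{regular} needs \eqref{slack} path by path, and for $\sigma\ne0$ the corresponding inequality holds only in the mean.
\end{remark}

\appendix
\section{Two auxiliary lemmas}

\begin{lemma}\label{fejer}
Inequality \eqref{interp} holds for every signed measure $\nu$ on $\mathbb K$ of total mass zero.
\end{lemma}

\begin{proof}
Since $\|\nu\|\le C|\nu|$, we may assume $\|\nu\|_*\le1$. Let $\Lip(g)\le1$. After subtracting a constant, extend $g$ to a periodic function whose supremum norm and Lipschitz constant are at most $C$. Its Fej\'er mean of order $n$ differs from it by at most $Cn^{-1/2}$. This mean is a constant plus a combination of the $g_j$ with $j\le Cn^D$, with coefficients bounded by $Cn$. Hence
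\[
|\nu(g)|\le C|\nu|n^{-1/2}+Cn^{2D+1}\|\nu\|_* .
\]
Take $n=\lceil\|\nu\|_*^{-1/(2D+2)}\rceil$, or let $n\to\infty$ if $\|\nu\|_*=0$.
\end{proof}

\begin{lemma}\label{subaction}
Assume (A1) and (A2). Let $f$ be continuous on $\mathbb K$ and Lipschitz in $x$. There is a function $\varphi_f$ on $\mathbb B$ with $\Lip(\varphi_f)\le\Lip_x(f)/\kappa$ that satisfies \eqref{slack}.
\end{lemma}

\begin{proof}
We use the vanishing discount argument, as in \cite[Chapter 7]{ABG}. For $x\in\mathbb B$, let $V_\lambda(x)$ be the infimum of $\int_0^\infty e^{-\lambda t}f(X,U)\,dt$ over trajectories starting at $x$. By \eqref{flat}, $\Lip(V_\lambda)\le\Lip_x(f)/\kappa$. Fix $x_0\in\mathbb B$. Along a sequence $\lambda\to0$, the functions $V_\lambda-V_\lambda(x_0)$ converge uniformly to some $\varphi_f$, and $\lambda V_\lambda$ converges to a constant $\bar\rho$. The dynamic programming inequality gives \eqref{slack} with $\bar\rho$ in place of $\rho[f]$.

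For trajectories from $x_0$ whose discounted cost is within $1$ of $V_\lambda(x_0)$, consider the measures $\lambda\int_0^\infty e^{-\lambda t}\delta_{X(t)}\otimes U(t)\,dt$. Integration by parts shows that any limit point $\pi$ along the sequence lies in $\G$, and $\pi(f)=\bar\rho$. So $\bar\rho\ge\rho[f]$, and \eqref{slack} follows.
\end{proof}

\end{document}
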